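\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}

\title{Face Preconditioning of Augmented Solvers on Boxes:\\
a Universal Bound for Biharmonic Problems\\ and a Parity Law for Polyharmonic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmented solvers reduce a clamped biharmonic problem on a box to second-order subproblems and a boundary Schur complement. Their cost depends on how strongly perpendicular faces interact. We prove a universal bound on this interaction. For $\Delta^2-\beta\Delta$ with constant $\beta\ge0$, discretized by mixed Gauss--Lobatto elements that are equally spaced in each direction, the face-preconditioned Schur complement has its spectrum in $[1/3,2]$. Its condition number is thus at most six for all mesh sizes, polynomial degrees, aspect ratios and space dimensions. The standard second-order difference scheme is included, and six cannot be replaced by $5.5$. We deduce mesh-independent GMRES convergence for the fully clamped compact scheme of Li, Pan, Qian and Wang on grids with a single spacing $h$. This holds for constant coefficients with $\beta\ge0$, and for a continuous rigidity with $\beta=0$ and small $h$. For the standard difference approximation of $(-\Delta)^m$ on a cube, $m\ge2$, we find a parity law. The condition number is bounded for even $m$ and grows exactly like $\log^2(1/h)$ for odd $m$. No preconditioner that treats the coordinate directions separately avoids this growth, but an explicit edge correction removes it.
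\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}
\item The condition number is at most six for uniform mixed Gauss--Lobatto discretizations of the clamped biharmonic equation on any box.
\item This constant is within ten percent of the best possible one.
\item Bounded iteration counts are proved for the augmented compact scheme in two coefficient classes.
\item Face preconditioning of $(-\Delta_h)^m$, $m\ge2$, on a cube is optimal exactly when $m$ is even.
\end{itemize}

\section{Introduction}

A simply supported plate on a box can be computed with two fast Poisson solves. For a clamped plate, the boundary values of the auxiliary variable $\Delta u$ are missing. Treating them as additional unknowns leads to a boundary Schur complement, an idea found in the coupled-equation and capacitance methods \cite{Ehrlich,BD} and in the work of Glowinski and Pironneau \cite{GP}.

Li, Pan, Qian and Wang \cite{LPQW} recently combined this augmented strategy with a high order compact (HOC) scheme and a boundary-symbol preconditioner. They solved problems with $1024^3$ unknowns and extended the method to the triharmonic equation. Their $O(n\log n)$ cost estimate for $n$ grid points assumes bounded iteration counts, and the counts they report are for one clamped face. With constant coefficients, sine transforms diagonalize the Schur complement in that case. They no longer do so when perpendicular faces are clamped. The question is whether the faces can still be preconditioned separately.

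Earlier results on this question fall into two categories. The first uses trace theorems. Peisker \cite{Peisker} constructed boundary preconditioners of this kind for mixed finite elements on convex polygons. M\"uller, Schweiger and S\"uli \cite{MSS} proved a related discrete inverse trace theorem on cubes. Such arguments give mesh independence, with unspecified constants that may depend on the domain, the dimension and the discretization.

The second category uses the Fourier structure of a rectangle. It goes back to the superposition method of plate theory, where the constant $2/\pi$ of Theorem~\ref{thm-sharp} is classical; see \cite{Meleshko}. The closest predecessor of our work is that of Bj{\o}rstad \cite{Bjorstad}, who proved mesh-independent convergence of a preconditioned boundary iteration for the 13-point scheme. Related Schur complement algorithms were developed for spectral and collocation methods \cite{BK,Bialecki}. These works are two-dimensional, so only two families of faces interact. Adding the pairwise interactions in $d$ dimensions gives the lower bound $1-2(d-1)/\pi$ for the preconditioned spectrum, which is already negative for $d=3$.

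We estimate all faces simultaneously. Our results are the following.
\begin{itemize}
\item For $\Delta^2-\beta\Delta$ with constant $\beta\ge0$ and uniform mixed Gauss--Lobatto elements, the preconditioned spectrum lies in $[1/3,2]$. This holds for every box, mesh size, degree and dimension (Theorem~\ref{thm-main}). The upper endpoint is optimal, and the lower one cannot be raised above $1-2/\pi\approx0.363$ (Theorem~\ref{thm-sharp}).
\item For the nonsymmetric HOC scheme of \cite{LPQW} with equal spacings and all faces clamped, GMRES converges at a mesh-independent rate. We cover constant coefficients with $\beta\ge0$ and, on sufficiently fine grids, a continuous rigidity with $\beta=0$ (Theorem~\ref{thm-hoc}).
\item For the standard polyharmonic difference scheme on a cube of any fixed dimension, we determine the growth of the condition number. Face preconditioning loses a squared logarithm for every odd order $m\ge3$, and an edge correction restores a uniform bound (Theorem~\ref{thm-poly}).
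\end{itemize}

Section 2 describes the discretization and the preconditioner. Section 3 proves the universal bound and its near optimality. Section 4 treats the HOC scheme and polyharmonic equations, and Section 5 concludes. Two one-dimensional lemmas are proved in the appendix.

\section{The augmented solver}

Let $\Omega\subset\R^d$, $d\ge2$, be a box. We consider
\begin{equation}\label{eq-pde}
-\Delta(\alpha\Delta u)+\beta\Delta u=f\quad\text{in }\Omega,\qquad
u=u_{\bf n}=0\quad\text{on }\partial\Omega,
\end{equation}
in two coefficient classes:
\begin{itemize}
\item[(C1)] $\alpha=1$ and $\beta\ge0$ is constant;
\item[(C2)] $\beta=0$ and $0<\alpha_{\min}\le\alpha({\bf x})\le\alpha_{\max}$.
\end{itemize}
In (C1) we set $\alpha_{\min}=\alpha_{\max}=1$. After scaling, this class contains the singularly perturbed equation $-\varepsilon\Delta^2u+\Delta u=f$. Inhomogeneous boundary data change only the right-hand sides below.

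\subsection{Discretization}

Divide the $j$th side of $\Omega$ into $N_j$ equal elements. Let $X_j$ be the continuous piecewise polynomials of degree $p_j\ge1$, where $p_jN_j\ge2$, and let $H_j$ be the subspace vanishing at both ends. We equip $X_j$ with the composite $(p_j+1)$-point Gauss--Lobatto inner product $(\cdot,\cdot)_h$. Its weight at each end is denoted by $\mu_j$.

For $q\in\R^2$, let $\bar q\in X_j$ have end values $q$ and vanish at the other nodes. Define $A_j:H_j\to H_j$ and $b_j:\R^2\to H_j$ by
\[
(A_jv,w)_h=\int v'w',\qquad (b_jq,w)_h=-\int\bar q'w',\qquad w\in H_j.
\]
Put $X=\bigotimes X_j$ and $H=\bigotimes H_j$. One-dimensional operators act on their own tensor factor, and $A=\sum_jA_j$.

With $v=\alpha\Delta u$, the mixed method \cite{CR} with quadrature seeks $U\in H$ and $V\in X$ such that
\begin{equation}\label{eq-mixed}
\begin{aligned}
(V/\alpha,\chi)_h+(\nabla U,\nabla\chi)_h&=0,&&\chi\in X,\\
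(\nabla V,\nabla\varphi)_h+(\beta V/\alpha,\varphi)_h&=(f,\varphi)_h,&&\varphi\in H.
\end{aligned}
\end{equation}
For $p_j=1$ this is the standard second-order difference scheme, with 13 points in 2D and 25 points in 3D. For $N_j=1$ it is a Legendre spectral method.

\subsection{Augmented method}

The first equation in \eqref{eq-mixed} gives $V=0$ at nodes lying on two or more faces. The augmented variable is $Q=(Q_1,\dots,Q_d)$, where $Q_j\in\R^2\otimes\bigotimes_{i\ne j}H_i$ holds the remaining values of $V$ on the two faces normal to direction $j$. Write $BQ=\sum_jb_jQ_j$, and let $V^0$ be the interior part of $V$. Then \eqref{eq-mixed} becomes
\[
(A+\beta/\alpha)V^0=f+BQ,\qquad AU=-V^0/\alpha,\qquad \mu_jQ_j/\alpha=b_j^*U.
\]
In both coefficient classes, eliminating $V^0$ and $U$ gives the symmetric Schur complement
\begin{equation}\label{eq-S}
S=\operatorname{diag}(\mu_j/\alpha)+B^*A^{-1}\alpha^{-1}(A+\beta)^{-1}B.
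\end{equation}
A product with $S$ requires two separable second-order solves.

\subsection{The face preconditioner}

Let $D=\operatorname{diag}(D_1,\dots,D_d)$ be the block diagonal of \eqref{eq-S} for $\alpha=1$. It keeps the coupling between opposite faces and discards the coupling between perpendicular ones.

To describe $D_j$, define the symmetric $2\times2$ matrix $\cN_j(\rho)$ by
\[
q^T\cN_j(\rho)q=\min\Big\{\int|v'|^2+\rho(v,v)_h:\ v\in\bar q+H_j\Big\},\qquad\rho\ge0.
\]
Carrying out the minimization gives
\begin{equation}\label{eq-N}
\frac{\cN_j(\rho)-\cN_j(0)}{\rho}=\mu_j+b_j^*A_j^{-1}(A_j+\rho)^{-1}b_j,\qquad
\cN_j'(\rho)=\mu_j+b_j^*(A_j+\rho)^{-2}b_j.
\end{equation}
On an eigenvector of $\sum_{i\ne j}A_i$ with eigenvalue $\rho$, the block $D_j$ is the matrix $\int_0^1\cN_j'(\rho+t\beta)\,dt$. Applying $D^{-1}$ therefore takes tangential transforms and $2\times2$ solves. For $p_j=1$ the transforms are sine transforms.

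\section{Convergence analysis}

Inequalities between symmetric operators are understood as inequalities between quadratic forms. The main result is the following.

\begin{theorem}\label{thm-main}
Assume (C1) or (C2). For every $d\ge2$, every box, and all $N_j,p_j$ as in Section 2.1,
\begin{equation}\label{eq-main}
\frac1{3\alpha_{\max}}D\le S\le\frac2{\alpha_{\min}}D.
\end{equation}
In particular, $\kappa(D^{-1}S)\le6$ under (C1).
\end{theorem}

\begin{remark}
Under (C1), $k$ preconditioned conjugate gradient steps multiply the $S$-norm of the error by at most $2\big((\sqrt6-1)/(\sqrt6+1)\big)^k$. Seventeen steps thus always gain six digits. Making some faces simply supported replaces $S$ and $D$ by principal submatrices, so \eqref{eq-main} remains true.
\end{remark}

\begin{theorem}\label{thm-sharp}
Let $\Omega=(0,1)^d$, $\alpha=1$, $\beta=0$, $p_j=1$ and $N_j=N$. With $x_d=\pi\sqrt{d-1}$,
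\[
\liminf_{N\to\infty}\lambda_{\max}(D^{-1}S)\ge\frac{2}{1+x_d/\sinh x_d},\qquad
\limsup_{N\to\infty}\lambda_{\min}(D^{-1}S)\le1-\frac2\pi.
\]
Hence a bound on $\kappa(D^{-1}S)$ valid for all $N$ and $d$ is at least $2\pi/(\pi-2)>5.5$. For $d=3$ alone it exceeds $4.9$.
\end{theorem}

Theorem~\ref{thm-main} rests on two lemmas. The first contains everything that we need to know about the discretization. It is proved in the appendix.

\begin{lemma}\label{lem-1d}
For all $N_j$ and $p_j$, the matrix $(\cN_j(\rho)-\cN_j(0))/\sqrt\rho$ is nondecreasing in $\rho>0$. Equivalently, by \eqref{eq-N},
\begin{equation}\label{eq-H}
\mu_j+b_j^*\,\frac{A_j-\rho}{A_j(A_j+\rho)^2}\,b_j\ge0\qquad\text{for all }\rho>0.
\end{equation}
\end{lemma}

The second lemma separates any number of faces at a single frequency.

\begin{lemma}\label{lem-point}
Let $y_1,\dots,y_d>0$ satisfy $\sum_jy_j/(1+y_j)\le1$, and put
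\[
\phi(y)=\frac13+\frac23\,\frac{(1+y)^2(y-3)}{y(y+3)^2}
=\frac{(y-1)(3y^2+7y+6)}{3y(y+3)^2}.
\]
Then, for all real $w_1,\dots,w_d$,
\[
\sum_j\phi(y_j)w_j^2\le\Big(\sum_jw_j\Big)^2\le\sum_j\Big(2-\frac{y_j-1}{y_j}\Big)w_j^2.
\]
\end{lemma}

\begin{proof}
The upper bound is the Cauchy--Schwarz inequality with weights $y_j/(1+y_j)$. The lower bound is trivial if all $y_j\le1$. Otherwise assume $y_1>1$, and put $y=1/y_1$. Then
\begin{equation}\label{eq-rest}
\sum_{j\ge2}\frac{y_j}{1+y_j}\le\frac y{1+y},
\end{equation}
so $y_j\le y<1$ for $j\ge2$. On $(0,1)$ the function $\Psi=-1/\phi$ is positive, and
\[
\frac{1+t}{t}\,\Psi(t)=3(t+3)^2\Big(\frac{6+t}{1+t}-\frac{4t^2+3t^3}{1+t}\Big)^{-1}
\]
is increasing. Thus \eqref{eq-rest} gives $\sum_{j\ge2}\Psi(y_j)\le\Psi(y)$. Direct expansion shows that
\[
\frac1{\phi(1/y)}-1-\Psi(y)=\frac{y(3y^2+26y+3)}{(6y^2+7y+3)(3y^2+7y+6)}>0.
\]
Write $w=\sum_jw_j$, and apply Cauchy--Schwarz to $w_1=w-\sum_{j\ge2}w_j$:
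\[
w_1^2\le\Big(1+\sum_{j\ge2}\Psi(y_j)\Big)\Big(w^2+\sum_{j\ge2}\frac{w_j^2}{\Psi(y_j)}\Big)
\le\frac1{\phi(y_1)}\Big(w^2-\sum_{j\ge2}\phi(y_j)w_j^2\Big).\qedhere
\]
\end{proof}

\subsection{The universal bound}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Under (C2), the form $(SQ,Q)$ is a sum of squares of nodal values with weights proportional to $1/\alpha$. This case therefore follows from (C1) with $\beta=0$. Under (C1),
\[
A^{-1}(A+\beta)^{-1}=\int_0^1(A+t\beta)^{-2}\,dt.
\]
Fix $\sigma\ge0$ and put $w_j=(A+\sigma)^{-1}b_jQ_j$. It suffices to prove
\begin{equation}\label{eq-goal}
\frac13\sum_j\big(\mu_j\|Q_j\|^2+\|w_j\|^2\big)
\le\sum_j\mu_j\|Q_j\|^2+\Big\|\sum_jw_j\Big\|^2
\le2\sum_j\big(\mu_j\|Q_j\|^2+\|w_j\|^2\big).
\end{equation}

Expand in an orthonormal tensor basis of eigenvectors of $A_1,\dots,A_d$. At a mode with eigenvalues $\lambda_1,\dots,\lambda_d$, set
\[
\rho_j=\sigma+\sum_{i\ne j}\lambda_i>0,\qquad y_j=\lambda_j/\rho_j.
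\]
Then $\sum_jy_j/(1+y_j)=\sum_j\lambda_j/(\sigma+\sum_i\lambda_i)\le1$. So Lemma~\ref{lem-point} applies to the coefficients $\widehat w_j$ at each mode.

The number $\rho_j$ depends only on the tangential mode. For each tangential mode, apply \eqref{eq-H} with $\rho=k\rho_j$, where $k>0$ is fixed. Summing gives
\begin{equation}\label{eq-k}
\sum_{\rm modes}\frac{(1+y_j)^2(y_j-k)}{y_j(y_j+k)^2}\,\widehat w_j^{\,2}
=\sum_{\rm modes}\frac{\lambda_j-k\rho_j}{\lambda_j(\lambda_j+k\rho_j)^2}\,\big(\widehat{b_jQ_j}\big)^2
\ge-\mu_j\|Q_j\|^2.
\end{equation}
Use $k=3$ in the lower bound of Lemma~\ref{lem-point}, and $k=1$ in the upper bound. We obtain
\[
\sum_j\Big(\frac13\|w_j\|^2-\frac23\mu_j\|Q_j\|^2\Big)
\le\Big\|\sum_jw_j\Big\|^2\le\sum_j\big(2\|w_j\|^2+\mu_j\|Q_j\|^2\big),
\]
which is \eqref{eq-goal}.
\end{proof}

\subsection{Near optimality}

\begin{proof}[Proof of Theorem~\ref{thm-sharp}]
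Restrict $Q$ to the end vector $q=(1,1)/\sqrt2$ and to finitely many tangential sine modes with odd indices. Let $N\to\infty$. The $k$th eigenvalue of $A_j$ tends to $\pi^2k^2$, and the $k$th coefficient of $b_jq$ tends to $2\pi k$ for odd $k$. Also,
\[
q^T\cN_j(\rho)q\longrightarrow F(\rho):=\sqrt\rho\tanh\frac{\sqrt\rho}2=\sum_{k\ \rm odd}\frac{4\rho}{\pi^2k^2+\rho}.
\]
The derivatives converge too, by concavity. Each off-diagonal term of $(SQ,Q)$ involves finitely many modes. We may therefore compute Rayleigh quotients with the limiting forms.

The numbers $c_k=2\sqrt2/(\pi k)$, $k$ odd, form a unit vector $c$. Hence $(SQ,Q)\ge(c^{\otimes d},\sum_jw_j)^2$. Taking the supremum over $(DQ,Q)=1$ gives the lower bound
\[
\sum_j\ \sum_{(k_i)_{i\ne j}}\Big[\frac{2F(\rho_j)}{\rho_j}\prod_{i\ne j}c_{k_i}^2\Big]\frac{F(\rho_j)}{\rho_jF'(\rho_j)},
\qquad\rho_j=\pi^2\sum_{i\ne j}k_i^2,
\]
for $\liminf\lambda_{\max}$. Since $2F(\rho)/\rho=\sum_kc_k^2\,\pi^2k^2/(\pi^2k^2+\rho)$, the bracketed weights sum to one. The last factor equals $2/(1+x/\sinh x)$ with $x=\sqrt{\rho_j}\ge x_d$. This proves the first claim.

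For the second, take $Q_j=0$ and $k_j=1$ for $j\ge3$. Give $Q_1$ and $-Q_2$ the coefficients $\xi_k/\sqrt{d_k}$, where $d_k=F'(\pi^2(k^2+d-2))\sim1/(2\pi k)$. The Rayleigh quotient is $1-\sum\Gamma_{kl}\xi_k\xi_l/\sum\xi_k^2$, with
\[
\Gamma_{kl}=\frac{4kl}{\pi^2(k^2+l^2+d-2)^2\sqrt{d_kd_l}}\sim\frac8\pi\,\frac{(kl)^{3/2}}{(k^2+l^2)^2}\qquad(k,l\to\infty).
\]
Choose $\xi_k=k^{-1/2}$ for odd $k\in[M,M^2]$, and zero otherwise. As $M\to\infty$, uniformly for $M\log M\le k\le M^2/\log M$,
\[
\frac1{\xi_k}\sum_l\Gamma_{kl}\xi_l\longrightarrow\frac4\pi\int_0^\infty\frac{t\,dt}{(1+t^2)^2}=\frac2\pi.
\]
These $k$ carry a fraction $1-o(1)$ of $\sum\xi_k^2$, and all terms are nonnegative. The second claim follows.
\end{proof}

\section{Applications and extensions}

In this section the grid has a single spacing $h$, and inner products are Euclidean. Let $T_j=\operatorname{tridiag}(-1,2,-1)$ act on the interior nodes in direction $j$, and let $\Lambda=\sum_jT_j$.

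\subsection{The augmented HOC scheme}

Let $d\in\{2,3\}$, with at least five intervals in each direction. The scheme of \cite{LPQW} is
\[
L_hU=\cM(V/\alpha),\qquad -L_hV+\cM(\beta V/\alpha)=\cM f.
\]
Here $L_h$ is the standard compact Laplacian with 9 or 19 points, and $\cM$ is its weighting stencil. On functions vanishing on the boundary, $-h^2L_h$ and $\cM$ act as
\[
K=\Lambda-\frac16\sum_{i<j}T_iT_j,\qquad M=I-\frac1{12}\Lambda.
\]
On every open face we set $V=Q$ and impose
\begin{equation}\label{eq-closure}
Q/\alpha-h^{-2}\big(6U_1-\tfrac32U_2+\tfrac29U_3\big)=0,
\end{equation}
where $U_i$ is the value $i$ layers inside. The edge values of $V$ are data. Let $S^{\rm c}Q$ be the left side of \eqref{eq-closure} when all data vanish. This is the Schur complement of \cite{LPQW}, with its rows divided by $\alpha$.

Let $J_j$ copy the values on the two faces normal to direction $j$ to the adjacent interior layers. Put $JQ=\sum_jJ_jQ_j$ and $c=h^2\beta$. For $p_j=1$ and $\alpha=1$, the operator \eqref{eq-S} equals $hS_0$, where
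\[
S_0=\tfrac12I+J^T\Lambda^{-1}(\Lambda+c)^{-1}J.
\]
Let $D_0$ be the block diagonal of $S_0$. Define the tangential multiplier $R=\operatorname{diag}(R_j)$ by
\[
R_j=I-\frac{\Sigma_j}6+\frac{\Sigma_j^2-\Theta_j}{72},\qquad\Sigma_j=\sum_{i\ne j}T_i,
\]
where $\Theta_j=\prod_{i\ne j}T_i$ for $d=3$ and $\Theta_j=0$ for $d=2$. Since $0\le\Sigma_j\le8$ and $0\le\Theta_j\le\Sigma_j^2/4$, we have $\frac13\le R\le1$.

\begin{theorem}\label{thm-hoc}
For the scheme above, assume either (C1), or (C2) with $\alpha\in C(\overline\Omega)$ and $h\le h_0(\alpha)$. Apply GMRES to $D_0^{-1}S^{\rm c}R^{-1}$ in the $D_0$ inner product. This operator is invertible, and the residuals satisfy
\[
\|r_k\|_{D_0}\le\Big(1-\Big(\frac{\alpha_{\min}}{200\,\alpha_{\max}}\Big)^2\Big)^{k/2}\|r_0\|_{D_0}.
\]
Thus any fixed reduction of the residual costs $O(n\log n)$ operations on a grid of $n$ points, uniformly in $\beta$ under (C1).
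\end{theorem}

The constant $200$ comes from crude comparisons and is not meant to predict iteration counts.

\begin{proof}
\emph{Step 1: a formula for $S^{\rm c}$.} Put $C_j=I-\Sigma_j/6$. With zero data,
\[
(K+cM)V^0=\sum_jJ_j\Big(C_j-\frac c{12}\Big)Q_j,\qquad\cM V=MV^0+\frac1{12}JQ.
\]
In $MC_j+K/12$ the normal operator $T_j$ cancels, and what remains is $R_j$. With $q=RQ$, this gives $\cM V=(K+cM)^{-1}Jq$.

For $T=\operatorname{tridiag}(-1,2,-1)$ we have $6e_1-\frac32e_2+\frac29e_3=\frac{11}3(I+\frac16T+\frac2{33}T^2)e_1$. Hence
\begin{equation}\label{eq-Sc}
S^{\rm c}Q=Q/\alpha+\tfrac{11}3(J+\check J)^TK^{-1}\cM(V/\alpha),\qquad
\check J_j=T_j\big(\tfrac16+\tfrac2{33}T_j\big)J_j.
\end{equation}

\emph{Step 2: symbol bounds.} We have $\Lambda\le12$, $\Lambda-\Lambda^2/18\le K\le\Lambda$ and $0\le M\le1$. On modes with $\Lambda\le6$, it follows that $K\ge2\Lambda/3$ and $M\ge1/2$. On the other modes, $K\ge4$. Consequently $\Lambda\le3K$ and $\sum_jT_j^2\le3K^2$. Moreover, $W=K^{-1}(K+cM)^{-1}$ satisfies $W\le K^{-2}$ and
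\[
\Lambda^{-1}(\Lambda+c)^{-1}\le W\le3\Lambda^{-1}(\Lambda+c)^{-1}+\tfrac1{16}.
\]
Put $Y=W^{1/2}Jq$ and $[q]^2=\frac12\|q\|^2+\|Y\|^2$. As $\|J\|^2\le3$, Theorem~\ref{thm-main} gives
\begin{equation}\label{eq-bracket}
\tfrac13\|q\|_{D_0}^2\le(S_0q,q)\le[q]^2\le3(S_0q,q)\le6\|q\|_{D_0}^2.
\end{equation}
Also $\|(\frac16+\frac2{33}T_j)J_j\|^2=(19^2+4^2)/66^2$. Therefore $\|\check J^TW^{1/2}\|^2\le377/1452$, and
\begin{equation}\label{eq-small}
\tfrac{11}3\|W^{1/2}\check J\|\le2.
\end{equation}

\emph{Step 3: the case (C1).} Let $Y'$ correspond to a second vector $q'$. By \eqref{eq-Sc},
\begin{equation}\label{eq-form}
(S^{\rm c}R^{-1}q,q')=(R^{-1}q,q')+\tfrac{11}3(Y,Y')+\tfrac{11}3(Y,W^{1/2}\check Jq').
\end{equation}
For $q'=q$, this is at least $\|q\|^2+\frac{11}3\|Y\|^2-2\|q\|\|Y\|\ge[q]^2$. In general its modulus is at most
\[
3\|q\|\|q'\|+\tfrac{11}3\|Y\|\|Y'\|+2\|Y\|\|q'\|\le8[q][q'].
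\]

\emph{Step 4: the case (C2).} Now $W^{1/2}=K^{-1}$ and $Y=\cM V$. Since $12(V^0-Y)=\Lambda V^0-JQ$, $\Lambda\le3K$ and $\|KV^0\|\le C\|Q\|$, we have $\|V\|\le C[q]$. Uniform continuity of $1/\alpha$ gives $\|\cM(V/\alpha)-Y/\alpha\|=o(1)[q]$ as $h\to0$.

Put $\eta=\alpha^{-1/2}$. The commutator of $\eta$ with any fixed stencil tends to zero in norm. This applies to $R$, and hence to $R^{-1}$. We claim that it also applies to $K^{-1}\check J_j=F_j(T_1,\dots,T_d)J_j$. The symbol $F_j$ is bounded and continuous on $[0,4]^d\setminus\{0\}$. So $F_j(t)\min(1,t_j/\delta)$ is continuous on $[0,4]^d$, and is within $\delta$ of a polynomial $P$. Since $J_j^TT_j^{-1}J_j\le I$,
\[
\|(F_j-P)(T_1,\dots,T_d)J_j\|\le\delta+C\|{\bf 1}_{T_j\le\delta}J_j\|\le\delta+C\sqrt\delta.
\]
The operator $P(T_1,\dots,T_d)J_j$ has bounded entries and a width independent of $h$. Letting first $h\to0$ and then $\delta\to0$ proves the claim.

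It follows that \eqref{eq-form} holds with $q,q',Y,Y'$ on the right multiplied by $\eta$, up to an error $o(1)[q][q']$. The estimates of Step 3 then give the constants $\alpha_{\max}^{-1}-o(1)$ and $8\alpha_{\min}^{-1}+o(1)$.

\emph{Step 5: conclusion.} In both cases, \eqref{eq-bracket} shows that the preconditioned operator has coercivity constant at least $a=1/(4\alpha_{\max})$ and norm at most $b=50/\alpha_{\min}$. For such an operator, GMRES reduces the residual by the factor $(1-a^2/b^2)^{k/2}$ in $k$ steps \cite{EES}. Each application of the operator needs a bounded number of sine transforms.
\end{proof}

\subsection{Triharmonic and polyharmonic equations}

Fix $m\ge2$ and $d\ge2$. Put $r=\lfloor m/2\rfloor$ and let $N=1/h\ge32r$. In this subsection, constants depend only on $m$ and $d$. With $\Delta_h$ the $(2d+1)$-point Laplacian, the standard Dirichlet scheme is
\begin{equation}\label{eq-poly}
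(-\Delta_h)^mU=F\quad\text{on }\{r+1,\dots,N-r-1\}^d,\qquad U=0\quad\text{elsewhere in }\mathbb Z^d.
\end{equation}

Let $\cK\subset\R^{N-1}$ consist of the vectors supported on the first and last $r$ nodes. Let $W_j\subset(\R^{N-1})^{\otimes d}$ be the subspace whose $j$th factor is $\cK$. The odd reflections of $U$ are at distance at least $2r+2>m$ from the equations in \eqref{eq-poly}. So the scheme is equivalent to
\[
\Lambda^mU=h^{2m}F+\sum_jQ_j,\qquad Q_j\in W_j,\qquad U\perp W_j\quad(1\le j\le d).
\]
With $BQ=\sum_jQ_j$, the Schur complement is $S=B^T\Lambda^{-m}B$. Its block diagonal $D$ is a $2r\times2r$ matrix on each tangential sine mode. The layers overlap along edges, so $S$ has a kernel, which does not affect $U$. We write $\kappa^+$ for the ratio of the extreme nonzero eigenvalues.

We next define the edge correction. A basis of $\cK$ is
\[
\psi_\nu=T^l(e_1\pm e_{N-1}),\qquad\nu=(l,\pm),\quad0\le l<r.
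\]
Assign it the weight $|\nu|=2l+\frac32$, and call $(\nu,\nu')$ \emph{critical} if $|\nu|+|\nu'|=m$. This sum is an odd integer, and critical pairs exist exactly when $m$ is odd.

Let $L=\lfloor\log_2(N/(16r))\rfloor$. For $0\le s\le L$, let $\Pi_s$ project onto the sine modes $k\le2^{-s}N$ in every direction. A superscript lists directions that are left out, as in $\Pi_s^{(j)}$ and $\Pi_s^{(ij)}$. Given $i<j$, a critical pair, a level $1\le s\le L$ and $g\in(\R^{N-1})^{\otimes(d-2)}$, form
\begin{equation}\label{eq-Z}
z=\psi_\nu\otimes\psi_{\nu'}\otimes g,\qquad Q_j=\Pi_s^{(j)}z,\qquad Q_i=-\Pi_s^{(i)}z.
\end{equation}
The first two factors of $z$ lie in directions $i,j$, and the other components of $Q$ are zero. Let $Z$ be the sum of these maps, with an independent argument $g$ for each choice of $(i,j,\nu,\nu',s)$. Both $D^{-1}$ and $ZZ^T$ can be applied in $O(N^{d-1}\log N)$ operations.

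\begin{theorem}\label{thm-poly}
For the scheme \eqref{eq-poly}, the following statements hold.
\begin{itemize}
\item[(a)] If $m$ is even, then $\kappa^+(D^{-1}S)\le C$.
\item[(b)] If $m$ is odd, then $\kappa^+(D^{-1}S)\le C\log^2N$. Conversely, $\kappa^+(\widetilde D^{-1}S)\ge c\log^2N$ for every symmetric positive definite $\widetilde D=\operatorname{diag}(\widetilde D_1,\dots,\widetilde D_d)$.
\item[(c)] For every $m\ge2$, $\kappa^+\big((D^{-1}+ZZ^T)S\big)\le C$.
\end{itemize}
\end{theorem}

The critical pairs correspond to the integral compatibility conditions in trace theorems on polygons \cite{Grisvard}. Borderline traces also cause the squared logarithms familiar from substructuring \cite{TW}. We need one more lemma, proved in the appendix.

\begin{lemma}\label{lem-scale}
Uniformly for $0\le s\le L$, we have $\|\Pi_s\sum_\nu c_\nu\psi_\nu\|^2\asymp\sum_\nu4^{-s|\nu|}c_\nu^2$.
\end{lemma}

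\begin{proof}[Proof of Theorem~\ref{thm-poly}]
The symbol of $\Lambda$ is comparable to $(\max_jk_j/N)^2$. Hence
\begin{equation}\label{eq-LP}
\|f\|_{-m}^2:=(\Lambda^{-m}f,f)\asymp\sum_{s=0}^L4^{ms}\|\Pi_sf\|^2.
\end{equation}
By the additive Schwarz lemma \cite{TW}, the extreme nonzero eigenvalues of $(D^{-1}+ZZ^T)S$ are the extrema, over $0\ne f\in\sum_jW_j$, of
\begin{equation}\label{eq-AS}
\|f\|_{-m}^2\Big/\min\Big\{\sum_j\|f_j\|_{-m}^2+\|g\|^2:\ f_j\in W_j,\ \sum_jf_j+BZg=f\Big\}.
\end{equation}
For $D^{-1}S$ the same holds with $g=0$. In particular, $\lambda_{\max}(D^{-1}S)\le d$.

\emph{Step 1: bounds for $Z$.} For $z$ as in \eqref{eq-Z}, Lemma~\ref{lem-scale} gives
\begin{equation}\label{eq-crit}
2^{mt}\big(\|\Pi_t\Pi_s^{(j)}z\|+\|\Pi_t\Pi_s^{(i)}z\|\big)\le C\min(1,2^{t-s})\|g\|.
\end{equation}
Moreover, $\Pi_t(\Pi_s^{(j)}z-\Pi_s^{(i)}z)=0$ for $t\ge s$. Young's convolution inequality and \eqref{eq-LP} yield, for every argument $g$ of $Z$,
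\begin{equation}\label{eq-Zb}
\|BZg\|_{-m}\le C\|g\|,\qquad\|(Zg)_j\|_{-m}\le CL\|g\|.
\end{equation}
The first estimate bounds \eqref{eq-AS} from above.

\emph{Step 2: a splitting at each scale.} For $v\in\R^{N-1}$, let $F^sv$ be the element of $\cK$ that minimizes $\|\Pi_s(v-F^sv)\|$. It is unique by Lemma~\ref{lem-scale}. Define
\[
G_j^s=F_j^s\prod_{i<j}(I-F_i^s).
\]
This operator maps into $W_j$ and preserves every $W_i$. Also $\sum_jG_j^s=I$ on $\sum_jW_j$. Since $\Pi_sF^sv$ is an orthogonal projection of $\Pi_sv$, we have $\|\Pi_sG_j^sf\|\le\|\Pi_sf\|$ for all $f$.

Fix $f\in\sum_jW_j$. For $1\le s\le L$ and $i\ne j$, put
\[
z_j^s=(G_j^s-G_j^{s-1})f,\qquad z_{ij}^s=\Pi_s^{(ij)}\big(G_i^sz_j^s-G_j^sz_i^s\big),\qquad z_{jj}^s=0.
\]
Then $z_{ij}^s=-z_{ji}^s\in W_i\cap W_j$. Since $\sum_jz_j^s=0$, we obtain
\begin{equation}\label{eq-z}
\Pi_s\sum_iz_{ij}^s=\Pi_sz_j^s,\qquad\|\Pi_sz_{ij}^s\|\le4\|\Pi_{s-1}f\|.
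\end{equation}

\emph{Step 3: joining the scales.} Put $a_s=2^{ms}\|\Pi_{s-1}f\|$, so that $\sum_sa_s^2\le C\|f\|_{-m}^2$. Expand $z_{ij}^s$ into terms $\psi_\nu\otimes\psi_{\nu'}\otimes g$, and let $e=m-|\nu|-|\nu'|$. By Lemma~\ref{lem-scale} and \eqref{eq-z}, each term satisfies
\begin{equation}\label{eq-term}
\|g\|\le C2^{-es}a_s,\qquad2^{mt}\|\Pi_t(\psi_\nu\otimes\psi_{\nu'}\otimes g)\|\le C2^{e(t-s)}a_s.
\end{equation}
Split $z_{ij}^s=z_{ij}^{s,+}+z_{ij}^{s,0}+z_{ij}^{s,-}$ according to the sign of the integer $e$. Set
\[
f_j=G_j^0f+\sum_{s,i}\big(z_{ij}^{s,+}+\Pi_s^{(j)}z_{ij}^{s,0}\big)\in W_j.
\]
Antisymmetry gives $\sum_jf_j=f+BZg^0$, where $g^0$ collects the critical coefficients. By \eqref{eq-term}, $\|g^0\|\le C\|f\|_{-m}$. Telescoping with \eqref{eq-z} gives
\[
\Pi_tf_j=\Pi_tG_j^tf-\sum_{s\le t}\sum_i\Pi_tz_{ij}^{s,-}
+\sum_{s>t}\sum_i\Pi_t\big(z_{ij}^{s,+}+\Pi_s^{(j)}z_{ij}^{s,0}\big).
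\]
By \eqref{eq-crit} and \eqref{eq-term},
\[
2^{mt}\|\Pi_tf_j\|\le2^{mt}\|\Pi_tf\|+C\sum_s2^{-|t-s|}a_s.
\]
Thus $\|f_j\|_{-m}\le C\|f\|_{-m}$, which bounds \eqref{eq-AS} from below and proves (c). For even $m$ we have $Z=0$, which gives (a). For odd $m$, use the splitting $f=\sum_j(f_j-(Zg^0)_j)$. The second estimate in \eqref{eq-Zb} then gives the upper bound in (b).

\emph{Step 4: the lower bound in (b).} Choose a critical pair and write $\psi=\psi_\nu$, $\psi'=\psi_{\nu'}$. Let $\Xi=\sum_{t=1}^L\Pi_t$ act in one dimension. Let $w\perp\cK$ be a unit vector in the span of the first $2r+1$ sine modes, so that $\Pi_sw=w$ for all $s$. Define
\[
f=(\Xi\psi\otimes\psi'-\psi\otimes\Xi\psi')\otimes w^{\otimes(d-2)}\in W_2+W_1.
\]
Since $\Pi_s(\Xi-s)=\sum_{t>s}\Pi_t$, we have $\|\Pi_s(\Xi-s)\psi\|\le C2^{-s|\nu|}$, and likewise for $\psi'$. Replacing $\Xi$ by $\Xi-s$ does not change $f$. Hence $\|\Pi_sf\|\le C2^{-ms}$ and $\|f\|_{-m}^2\le CL$.

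Take any splitting $f=\sum_jf_j$ with $f_j\in W_j$, and contract it with $w$ in directions $3,\dots,d$. This removes $f_3,\dots,f_d$ and does not increase any norm $\|\Pi_s\cdot\|$. The contraction of $f_2$ must equal $\Xi\psi\otimes\psi'+z$ for some $z\in\cK\otimes\cK$. Let $z_0$ be the coefficient of $\psi\otimes\psi'$ in $z$. Lemma~\ref{lem-scale} gives
\[
2^{ms}\|\Pi_sf_2\|\ge2^{ms}\|\Pi_s(s\,\psi\otimes\psi'+z)\|-C\ge c|s+z_0|-C.
\]
For large $L$, every splitting therefore has $\|f_2\|_{-m}^2\ge cL^3\ge c'L^2\|f\|_{-m}^2$.

Finally, scale $\widetilde D$ so that $\lambda_{\max}(\widetilde D^{-1}S)=1$. Restricting $S\le\widetilde D$ to single blocks gives $D\le\widetilde D$. So $(\widetilde DQ,Q)\ge c'L^2\|f\|_{-m}^2$ whenever $BQ=f$, and the smallest nonzero eigenvalue is at most $C/L^2$. For bounded $L$ the claim is trivial.
\end{proof}

\section{Conclusions}

For constant-coefficient clamped biharmonic problems with nonnegative tension, discarding all interactions between perpendicular faces costs at most a factor of six in the condition number. The bound holds for uniform Gauss--Lobatto elements of every degree on every box. Its proof uses the discretization only through the one-dimensional inequality \eqref{eq-H}, so it applies to any Schur complement of the form \eqref{eq-S} with that property.

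The bound also justifies the iteration hypothesis of \cite{LPQW} for the preconditioner and coefficient classes of Theorem~\ref{thm-hoc}. For the standard polyharmonic scheme on a cube, even orders need only the faces, while odd orders also need an edge term.

All results concern the algebraic systems in exact arithmetic; we do not study discretization errors or report computations. High wavenumbers ($\beta<0$), a variable ratio $\beta/\alpha$ and graded meshes are not covered.

\appendix
\section{Proofs of the One-Dimensional Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem-1d}]
Drop the index $j$, scale the elements to length two, and put $x=\sqrt\rho$. Bessel polynomials enter here as they do in the dispersion analysis of spectral elements; compare \cite{AW}.

\emph{Step 1: one element.} Let $v$ be a minimizer on $-1\le\xi\le1$, and let $P_p$ be the Legendre polynomial. Integration by parts shows that the residual $\mathcal R=x^2v-v_{\xi\xi}$ vanishes at the interior Gauss--Lobatto nodes. So $\mathcal R$ lies in the span of $P_p'$ and $\xi P_p'$. These two choices give minimizers of opposite parities.

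For either choice, $v=\sum_ix^{-2i-2}\mathcal R^{(2i)}$. The discrete flux at the right end is $v_\xi(1)+\frac2{p(p+1)}\mathcal R(1)=v_\xi(1)+1$. From now on primes denote derivatives in $x$. Put
\[
y(x)=\sum_{i=0}^pa_ix^{-i},\quad a_i=P_p^{(i)}(1)>0,\qquad\tilde y=y-y',\qquad\gamma=1+\frac{p(p+1)}{x^2}.
\]
Write $y=E+O$ and $\tilde y=\tilde E+\tilde O$ for the even and odd parts. The flux and $xv(1)$ are $E$ and $O$ for the first choice, and $\tilde E$ and $\tilde O$ for the second. So the eigenvalues of $\cN/x$ on one element are
\[
\zeta=E/O,\qquad\tilde\zeta=\tilde E/\tilde O.
\]

The recurrence $2(i+1)a_{i+1}=(p(p+1)-i(i+1))a_i$ gives $y''-2y'=(\gamma-1)y$. As $y''\ge0\ge y'$, we get $y\le\tilde y\le\gamma y$. Taking even and odd parts gives
\[
E'=O-\tilde O,\quad O'=E-\tilde E,\quad\tilde E'=\tilde O-\gamma O,\quad\tilde O'=\tilde E-\gamma E.
\]
Hence $E\tilde E-O\tilde O$ is constant, and its limit at infinity is $1$. It follows that
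\begin{equation}\label{eq-ric}
\zeta'=1-\zeta^2+\frac1{O^2},\qquad
\tilde\zeta'=1-\tilde\zeta^2+\frac\gamma{\tilde O^2},\qquad
\zeta\tilde\zeta=1+\frac1{O\tilde O}.
\end{equation}
The functions $xO$ and $x\tilde O$ are positive and nonincreasing. So the last term in each of these three equations is increasing.

\emph{Step 2: monotonicity on one element.} Rename $\zeta,\tilde\zeta$ as $\zeta_e,\zeta_o$ according to the parity of the minimizer. We claim that
\begin{equation}\label{eq-four}
(\zeta_e\zeta_o)'\ge0,\qquad\zeta_e'\ge0,\qquad\zeta_o'\ge-x^{-2},\qquad
\zeta_o'(x)<0\ \Rightarrow\ \zeta_o(x)>\zeta_e(x).
\end{equation}
The first statement is contained in \eqref{eq-ric}. Differentiating either Riccati equation gives $\zeta''+2\zeta\zeta'\ge0$. Thus a derivative that is nonnegative at one point stays nonnegative to its right.

The even and odd eigenvalues of $\cN(0)$ are $0$ and $1$. By \eqref{eq-N}, both $\zeta_e$ and $u=\zeta_o-1/x$ are positive and have positive derivative near $x=0$. This proves the second statement. The third follows in the same way from $u''+2\zeta_ou'\ge2u/x^2\ge0$.

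At a point where $\zeta=\tilde\zeta$, we have $\vartheta:=\tilde O/O=\tilde y/y\in[1,\gamma]$. There \eqref{eq-ric} gives
\[
\zeta'=\frac{1-1/\vartheta}{O^2}\ge0,\qquad\tilde\zeta'=\frac{\gamma-\vartheta}{\tilde O^2}\ge0.
\]
If $\zeta_o'(x)<0$, then $\zeta_o'<0$ on $(0,x]$, so the two functions do not meet on this interval. Since $\zeta_o>\zeta_e$ near zero, the fourth statement follows.

\emph{Step 3: $N$ elements.} Put
\[
\zeta_*=\sqrt{\zeta_e\zeta_o},\qquad
\tau=\frac{\sqrt{\zeta_o}-\sqrt{\zeta_e}}{\sqrt{\zeta_o}+\sqrt{\zeta_e}}\in(-1,1).
\]
The matrix of one element is
\[
\frac{x\zeta_*}{1-\tau^2}\begin{pmatrix}1+\tau^2&-2\tau\\-2\tau&1+\tau^2\end{pmatrix}.
\]
So the even and odd minimizers have vertex values $\tau^i\pm\tau^{N-i}$, and the eigenvalues of $\cN/x$ are
\[
\zeta_\pm=\zeta_*\frac{1\mp\tau^N}{1\pm\tau^N}.
\]
The corresponding eigenvalues of $\cN(0)$ are $0$ and $1/N$. We must show that $\zeta_+'\ge0$ and $\zeta_-'\ge-1/(Nx^2)$. Logarithmic differentiation gives
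\[
\frac{\zeta_\pm'}{\zeta_\pm}=\frac{1\pm\omega}2\,\frac{\zeta_e'}{\zeta_e}+\frac{1\mp\omega}2\,\frac{\zeta_o'}{\zeta_o},\qquad
\omega=\frac{N\tau^{N-1}}{1+\tau^2+\dots+\tau^{2N-2}}\in[-1,1].
\]
If $\zeta_o'\ge0$, both derivatives are nonnegative. Otherwise \eqref{eq-four} gives $\tau>0$ and $\omega>0$. Using $(\zeta_e\zeta_o)'\ge0$, we then find $\zeta_+'/\zeta_+\ge\omega\zeta_e'/\zeta_e\ge0$ and
\[
\zeta_-'\ge\frac{\omega\zeta_-}{\zeta_o}\,\zeta_o'
\ge-\frac{N\tau^{N-1}}{(1+\tau+\dots+\tau^{N-1})^2}\,\frac1{x^2}\ge-\frac1{Nx^2}.
\]
The last step is the inequality of arithmetic and geometric means.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-scale}]
Put $\theta_k=k\pi/N$, $t_k=2-2\cos\theta_k$ and $M=2^{-s}N\ge16r$. The sine coefficients of $\psi_{(l,\pm)}$ are $2\sqrt{2/N}\,t_k^l\sin\theta_k$ for one parity of $k$, determined by the sign, and zero for the other. The two signs can therefore be treated separately. The upper bound follows from $t_k^l\sin\theta_k\le\theta_k^{2l+1}$.

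For $M/4\le k\le M/2$ we have $\sin\theta_k\ge c2^{-s}$. On this range the numbers $u_k=4^st_k$ are bounded and satisfy $|u_k-u_{k'}|\ge c|k-k'|/M$. The indices of either parity contain at least $cM$ disjoint $r$-tuples whose members are at least $cM$ apart. Apply Lagrange interpolation on each tuple to the polynomial $\sum_lc_l4^{-sl}u^l$. This bounds $\sum_lc_l^24^{-2sl}$ by a constant times the sum of its squared values on the tuple. Summing over the tuples gives the lower bound
\[
c\,\frac MN\,4^{-s}\sum_lc_l^24^{-2sl}=c\sum_lc_l^24^{-s(2l+3/2)}.\qedhere
\]
\end{proof}

\end{document}
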